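# The Highest Order of Convergence of the Trapezoidal Variant of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The trapezoidal variant of Newton's method, proposed by Weerakoon and Fernando, has order at least three at a simple root of an analytic function. We ask how high its order can be. Up to affine changes of variable and constant factors, there is exactly one nonlinear analytic function for which one step reaches a simple root from every nearby point. This function is neither algebraic nor meromorphic in the plane, and its Taylor coefficients give the leading error term for every other analytic function. From a congruence modulo 9 for these coefficients, we prove that the highest order on polynomials of degree $d\ge2$ is $d+1$, and that essentially one polynomial attains it. For nonlinear rational functions of type $(m,n)$ with $m\ge n$, the highest order is within one of $m+n+1$, and it equals $m+n+1$ when $m\ge n+4$.

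**Keywords**—Newton's method, Trapezoidal rule, Order of convergence, Hurwitz series, Padé approximation.

## 1. INTRODUCTION

Weerakoon and Fernando [1] applied the trapezoidal rule to the integral of $f'$ and obtained the variant of Newton's method (VNM)

$$x_{\nu+1}=x_\nu-\frac{2f(x_\nu)}{f'(x_\nu)+f'(N_f(x_\nu))},\qquad N_f(x)=x-\frac{f(x)}{f'(x)}. \tag{1.1}$$

They proved that its order is at least three, and they reported computed orders above three for several functions. In this study, we determine for which functions the order really exceeds three, and how large it can become.

Later work changed the quadrature rule [2,3] or the mean of the two slopes [4], and Graça and Lima [3] observed that some of their methods gain an order on particular functions. The exceptional functions for Newton's method are described by Gerlach [5], and Halley's method is known to be exact on Möbius functions [6]. We know of no corresponding classification for VNM. Its exact functions are governed by a functional differential equation, because (1.1) composes $f'$ with $N_f$.

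We show that this equation has essentially one nonlinear analytic solution $W$ with a simple root. At a root with $f''\neq0$, the order of VNM is the order of contact of $f$ with a rescaled copy of $W$. Counting parameters then suggests that the highest order on polynomials of degree $d$ is $d+1$. Such a count can be wrong: the harmonic mean variant [4] has order at least four on every quadratic with simple roots. For VNM it is right for all $d$ precisely when no Taylor coefficient of $W$ beyond the constant term vanishes. We prove this, and the nonvanishing of the determinants needed for rational functions, by working modulo 9.

## 2. PRELIMINARY RESULTS

Throughout, $f$ is analytic near a simple root $\alpha\in\mathbb C$. As in [1], we put $e_\nu=x_\nu-\alpha$ and $C_j=f^{(j)}(\alpha)/(j!f'(\alpha))$.

DEFINITION 2.1. The *order* of VNM for $f$ at $\alpha$ is $p$ if $e_{\nu+1}=Ke_\nu^p+O(e_\nu^{p+1})$ with $K\ne0$. If $x_1=\alpha$ for every $x_0$ near $\alpha$, the method is *exact* and its order is $\infty$.

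The order is unchanged when $f$ is replaced by $\lambda f(\alpha+\kappa x)$, with $\lambda\kappa\ne0$, and $\alpha$ by $0$. Two functions with marked roots are called *equivalent* if they are related by such changes. Every $f$ is equivalent to the *normalized* function $x+C_2x^2+C_3x^3+\cdots$. If $C_2\ne0$, a further rescaling gives $C_2$ any prescribed nonzero value.

DEFINITION 2.2. A rational function has *type* $(m,n)$ if it equals $P/Q$ with $\deg P\le m$ and $\deg Q\le n$. For $m\ge1$ and $m+n\ge2$, let $\mu(m,n)$ be the supremum of the orders of VNM at simple roots of nonlinear functions of type $(m,n)$.

DEFINITION 2.3. (See [7].) Let $R$ be the ring of rational numbers with denominator prime to 3. The ring of *Hurwitz series* over $R$ is

$$H=\Big\{\sum_{k\ge0}h_k\frac{x^k}{k!}: h_k\in R\Big\}.$$

We call the $h_k$ the *Hurwitz coefficients* of the series.

The ring $H$ is closed under differentiation and under division by its elements with constant term 1. The $k$th Hurwitz coefficient of a product, or of such a quotient, is an integer polynomial in the Hurwitz coefficients of index at most $k$ of the two series. Note that $x^3\in3H$, and hence $x^6\in9H$.

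We shall need the series

$$E(x)=e^x(1+x-x^2).$$

Its Hurwitz coefficients $E_k=1+2k-k^2$ are congruent to $1,2,1$ modulo 3 for $k\equiv0,1,2$, respectively. Also, $E'-(x^2-1)E=e^x(3-3x^2-x^3+x^4)$. Therefore

$$E'''\equiv E,\qquad E'\equiv(x^2-1)E \pmod{3H}. \tag{2.1}$$

LEMMA 2.4. *Let $Q\in H$, and let $Q_j$ and $S_k$ be the Hurwitz coefficients of $Q$ and $QE$. The following statements hold modulo 3.*

(a) *Suppose that $Q_j\equiv0$ for $j>3l+2$, and put $(u,v,z)=(Q_{3l},Q_{3l+1},Q_{3l+2})$. Then, for all $k\ge0$,*

$$\sum_{i=0}^l(-1)^{l-i}\binom li S_{k+3i}\equiv
\begin{cases}u,&k\equiv0,\\ 2u+v,&k\equiv1,\\ u+v+z,&k\equiv2.\end{cases} \tag{2.2}$$

(b) *If $Q_j\equiv0$ for $j\ge h$, and $S_k\equiv0$ for $h$ consecutive values of $k$, then all $Q_j\equiv0$.*

PROOF. Let $D=d/dx$. Leibniz's rule and (2.1) give $(D^3-1)(QE)\equiv Q'''E$. Hence

$$(D^3-1)^l(QE)\equiv(u+vx+zx^2/2)E.$$

The $k$th Hurwitz coefficient on the right is $uE_k+kvE_{k-1}+\binom k2zE_{k-2}$, and this gives (a).

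For (b), suppose that $3l+r<h$, with $0\le r\le2$, is the largest index $j$ with $Q_j\not\equiv0$. The left side of (2.2) vanishes for $r+1$ consecutive values of $k$. If $r=0$, this gives $u\equiv0$. If $r=1$, two of the forms $u$, $2u+v$, $u+v$ vanish, so $u\equiv v\equiv0$. If $r=2$, all three forms in (2.2) vanish, so $u\equiv v\equiv z\equiv0$. Each case contradicts the choice of $3l+r$. ■

## 3. EXACT FUNCTIONS

### 3.1. Newton's Method

If $k\ge2$ is the first index with $C_k\ne0$, Newton's method satisfies $e_{\nu+1}=(k-1)C_ke_\nu^k+O(e_\nu^{k+1})$; compare [5]. Thus it is exact only on linear functions, and its order measures the contact of $f$ with the tangent at the root. We look for the curves that play this part for VNM.

### 3.2. The Trapezoidal Variant

For a normalized formal series $g$, put

$$\Phi[g]=x\,[g'(x)+g'(N_g(x))]-2g(x).$$

One step of (1.1) sends $x$ to

$$\frac{\Phi[g]}{g'(x)+g'(N_g(x))}=\frac{\Phi[g]}{2+O(x)}. \tag{3.1}$$

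Since $N_g=O(x^2)$, we always have $\Phi[g]=O(x^3)$.

LEMMA 3.1. *If $g$ and $h$ are normalized and $g-h=\gamma x^k+O(x^{k+1})$ with $k\ge3$, then*

$$\Phi[g]-\Phi[h]=(k-2)\gamma x^k+O(x^{k+1}).$$

PROOF. We have $N_g-N_h=(hg'-gh')/(g'h')=O(x^k)$. Therefore

$$g'(N_g)-h'(N_h)=[g'(N_g)-g'(N_h)]+(g'-h')(N_h)=O(x^k)+O(x^{2k-2}).$$

After multiplication by $x$, this is $O(x^{k+1})$. The remaining terms are $x(g-h)'-2(g-h)$. ■

THEOREM 3.2. *For each $c\in\mathbb C$, there is a unique formal series $W_c=x+cx^2+\cdots$ with $\Phi[W_c]=0$. It converges near $0$, and $W_c(x)=\sum_{k\ge1}w_kc^{k-1}x^k$, where the $w_k$ are the rational coefficients of*

$$W(x):=W_1(x)=x+x^2-2x^3+6x^4-22x^5+92x^6-\frac{2116}5x^7+\cdots. \tag{3.2}$$

PROOF. Start from $x+cx^2$. By Lemma 3.1, for each $k\ge3$ in turn, exactly one choice of the coefficient of $x^k$ removes the term $x^k$ from $\Phi$. This proves formal existence and uniqueness. Uniqueness gives $W_0=x$, and $W_c(x)=W(cx)/c$ for $c\ne0$.

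For the calculations it is convenient to take $c=-1$. Write

$$F=W_{-1}=x-x^2a(x),\qquad a(x)=\sum_{j\ge0}a_jx^j,\qquad a_j=(-1)^jw_{j+2}.$$

Then $N_F=-x^2M$, where

$$M=\frac{a+xa'}{1-2xa-x^2a'}. \tag{3.3}$$

Also $2F/x-F'=1+x^2a'$ and $F'(y)=1-\sum_j(j+2)a_jy^{j+1}$. So $\Phi[F]=0$ reads

$$a'=\sum_{j\ge0}(-1)^j(j+2)a_jx^{2j}M^{j+1},\qquad a_0=1. \tag{3.4}$$

The coefficient of $x^k$ on the right involves only $a_0,\dots,a_k$. Solving successively,

$$\begin{aligned}M&=1+6x+36x^2+220x^3+1370x^4+\cdots,\\ a&=1+2x+6x^2+22x^3+92x^4+\tfrac{2116}5x^5+\cdots.\end{aligned} \tag{3.5}$$

To prove convergence, use the submultiplicative norm $\|\sum c_jx^j\|=\sum|c_j|32^{-j}$. Let $b$ be the truncation of $a$ to degree $k$, and suppose that $\|b'\|\le8$, as is true for $k=0$. Then $\|xb'\|\le1/4$ and $\|b\|\le5/4$. The series $M$ formed from $b$ satisfies

$$\|M\|\le\frac{3/2}{1-11/128}<2,\qquad \|x^2M\|<\frac1{32}.$$

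Hence the right side of (3.4), formed from $b$, has norm at most $2\|2b+xb'\|\le11/2$. Its terms of degree at most $k$ form the derivative of the next truncation of $a$. By induction, $\|a'\|\le8$. ■

THEOREM 3.3. *There is a finite $\rho>0$ such that $W$ continues analytically along $(-\rho,\infty)$, with $W'>0$ and $W''>0$ there. From every point of this interval, VNM reaches $0$ in one step. As $x\downarrow-\rho$, the functions $W$ and $W'$ have finite limits, while $W''\to\infty$. The function $W$ is not algebraic and has no meromorphic continuation to $\mathbb C$.*

PROOF. Write $N=N_W$, so that $N'=WW''/W'^2$. The equation $\Phi[W]=0$ and its derivative are

$$W'(x)+W'(N(x))=\frac{2W(x)}x, \tag{3.6}$$

$$W''J=\frac{2(xW'-W)}{x^2},\qquad J=1+\frac{W''(N)\,W}{W'^2}. \tag{3.7}$$

On any interval containing $0$ on which $W',W''>0$, the function $xW'-W$ increases strictly as $x$ moves away from $0$. In particular, $N>0$ for $x\ne0$.

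We use the following continuation argument at a finite endpoint $b\neq0$ of such an interval. Suppose that $W$, $W'$, $N$, $J$ have finite limits at $b$, that those of $W'$ and $J$ are positive, and that the limit of $N$ is interior to the interval. Consider the equation

$$p+W'(x-y/p)=2y/x.$$

At the limiting point, the derivative of its left side with respect to $p$ is $J(b)$. It can therefore be solved locally as $p=\Psi(x,y)$, with $\Psi$ analytic. The function $W$ solves $y'=\Psi(x,y)$, so it continues analytically past $b$. By (3.7), $W''(b)>0$.

*Step 1: the positive axis.* Let $[0,b)$ be the maximal interval of continuation with $W''>0$. On $(0,b)$ we have $W'>1$ and $0<N<x$. By (3.6), $W'<2W/x$, so $W/x^2$ decreases. If $b$ were finite, the increasing functions $W$ and $W'$ would have finite limits there, with $0<N(b)<b$ and $J(b)>1$. The continuation argument excludes this. Hence $b=\infty$.

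*Step 2: $W'$ is unbounded.* Suppose that $W'$ increases to $L<\infty$. Put $u=L-W'$ and $U(x)=\int_0^xu(t)\,dt$. Then $u$ is positive and decreases to $0$, and for $x>0$,

$$u(x)+u(N)=\frac{2U}x,\qquad N=\frac{U-xu}{W'}\le U=o(x). \tag{3.8}$$

For large $x$ we have $N\le e^{-8}x$, and so

$$u(e^{-8}x)-u(x)\le2\Big(\frac Ux-u\Big)=-2x\Big(\frac Ux\Big)'.$$

Dividing by $x$ and integrating over $[X,\infty)$, with $X$ large, gives

$$8u(X)\le\int_{e^{-8}X}^X\frac{u(t)}t\,dt\le\frac{2U(X)}X.$$

Thus $U(x)\le Cx^{1/4}$ for large $x$ and some constant $C$. By (3.8), $u(Cx^{1/4})\le2Cx^{-3/4}$, that is, $u(t)=O(t^{-3})$. So $U$ is bounded by a constant $B$. Now (3.8) gives $0<u(B)\le2B/x$ for all $x>0$, which is impossible.

*Step 3: the negative axis.* Let $(-\rho,0]$ be the maximal interval of continuation with $W',W''>0$. For $-\rho<x<0$ we have $N>0$, $N'<0$, and $0<W'<W/x<1$. By (3.6), $W'(N)<2$. Step 2 shows that $N$ has a finite limit $N_*>0$ as $x\downarrow-\rho$.

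If $\rho=\infty$, then $W'$ and $W/x$ have a common limit $\ell\le1$ at $-\infty$. Equation (3.6) gives $W'(N_*)=\ell$, whereas $W'(N_*)>1$. Hence $\rho<\infty$.

It follows that $W$ has a finite negative limit at $-\rho$, and that $W'=-W/(N-x)$ has a finite positive limit. By (3.7), the limit of $J$ is nonnegative, and by maximality it cannot be positive. So $J\to0$, and (3.7) gives $W''\to\infty$. A meromorphic function cannot have a finite limit and an unbounded second derivative at the same point.

*Step 4: transcendence.* If $W$ were algebraic, its Puiseux expansion at $+\infty$ would give $W\sim\gamma x^s$ and $W'\sim\gamma sx^{s-1}$, with $\gamma>0$ and $s$ rational. Step 2 gives $s>1$. Then $N\sim(1-1/s)x$, and (3.6) yields

$$s\,[1+(1-1/s)^{s-1}]=2.$$

In particular, $s<2$. Writing $s=1+i/j$ with coprime integers $0<i<j$, we obtain

$$i^i(i+j)^{j-i}=(j-i)^j.$$

Since $i$ is prime to $j-i$, we must have $i=1$, so $(j+1)^{j-1}=(j-1)^j$. This is false for $j=2$. For $j\ge3$, it forces $j-1$ and $j+1$ to have the same prime divisors, so both are powers of 2. Then $j=3$, and the equation reads $16=8$. ■

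## 4. ANALYSIS OF CONVERGENCE

THEOREM 4.1. *Let $f$ be analytic near a simple root $\alpha$. If $k\ge3$ is the first index with $C_k\ne w_kC_2^{k-1}$, then VNM has order $k$, and*

$$e_{\nu+1}=\frac{k-2}2\big(C_k-w_kC_2^{k-1}\big)e_\nu^k+O(e_\nu^{k+1}). \tag{4.1}$$

*If there is no such index, then VNM is exact and $f$ is linear or equivalent to $W$. In particular, the order is finite whenever $f$ is nonlinear and either algebraic or meromorphic in $\mathbb C$.*

PROOF. Apply Lemma 3.1 to $g(x)=f(\alpha+x)/f'(\alpha)$ and $h=W_{C_2}$, and use (3.1). If there is no such index, then $g=W_{C_2}$. The last assertion follows from Theorem 3.3. ■

For $k=3$, the constant in (4.1) is $C_2^2+\frac12C_3$, as found in [1].

To bound the order we need information about all the $w_k$. Our approach, in which a formula is verified in a differential equation modulo a prime power, is in the spirit of [7,8].

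THEOREM 4.2. *The series $a$ belongs to $H$, and*

$$a\equiv4-x+3x^2-3E\pmod{9H}. \tag{4.2}$$

*In particular, $k!\,a_k\equiv-3(1+2k-k^2)\not\equiv0\pmod9$ for $k\ge3$, and $w_k\ne0$ for all $k\ge1$.*

PROOF. If a truncation of $a$ lies in $H$, then so does the right side of (3.4) formed from it, and hence so does the next truncation. Thus $a\in H$ and $M\in H$.

The terms of (3.4) with $j\ge2$ lie in $9H$. For $j=2$, the factor $24x^4$ lies in $9H$. For $j=3,4,5$, we have $a_j\in R$ by (3.5), and $x^6\in9H$. For $j\ge6$, we have $a_jx^j\in H$ and $x^j\in9H$. Therefore

$$a'\equiv2M-6x^2M^2\pmod{9H}. \tag{4.3}$$

Together with (3.3) and $a(0)=1$, this congruence determines the Hurwitz coefficients of $a$ successively modulo 9. It remains to check that $b=4-x+3x^2-3E$, which has $b(0)=1$, also satisfies it.

By (2.1), $xE'\equiv-xE\pmod{3H}$. Using also $3x^3\in9H$, we find, modulo $9H$,

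$$\begin{aligned}b+xb'&\equiv4-2x-3(1-x)E,\\ 1-2xb-x^2b'&\equiv1+x+3x^2+3(2x-x^2)E.\end{aligned}$$

The quotient of these two series is

$$M_b\equiv4+3x+3x^2-3(1-x^2)E\pmod{9H},$$

as one verifies by multiplying out and using

$$\begin{aligned}(4+3x+3x^2)(1+x+3x^2)&\equiv4-2x&&\pmod{9H},\\ (2x-x^2)-(1+x)(1-x^2)&\equiv-(1-x)&&\pmod{3H}.\end{aligned}$$

Since $M_b\equiv1\pmod{3H}$, equation (2.1) now gives

$$2M_b-6x^2M_b^2\equiv8+6x+6(x^2-1)E\equiv-1+6x-3E'=b'\pmod{9H}.$$

This proves (4.2). The remaining assertions follow from $E_k\not\equiv0\pmod3$ and (3.2). ■

For rational functions, call a pair $(m,n)$ of nonnegative integers *regular* if the conditions

$$QF-P=O(x^{m+n+2}),\qquad\deg P\le m,\quad\deg Q\le n \tag{4.4}$$

force $Q=0$. This says that a certain determinant of the Padé table [9] is nonzero. Reduction modulo a prime is a familiar way of proving such statements; see, for example, [10].

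LEMMA 4.3. *The pair $(m,n)$ is regular in each of the following cases:*

(i) $n=0$;

(ii) $m\ge n+4$;

(iii) $m=n+2$ *and* $n\not\equiv2\pmod3$;

(iv) $m=n$ *and* $n\not\equiv\pm1\pmod9$.

PROOF. Case (i) says that $w_{m+1}\ne0$. So let $n\ge1$, and suppose that (4.4) holds with $Q\ne0$. The conditions on $Q$ are linear with rational coefficients. We may therefore take $Q\in H$, with Hurwitz coefficients $Q_j$ not all divisible by 3. We shall contradict this choice.

Let $G_k$ and $S_k$ be the Hurwitz coefficients of $Qa$ and $QE$, and put $Q_j=0$ outside $0\le j\le n$. By (4.2),

$$G_k\equiv4Q_k-kQ_{k-1}+3k(k-1)Q_{k-2}-3S_k\pmod9. \tag{4.5}$$

In the rest of this proof, unmarked congruences are modulo 3. Since $QF=xQ-x^2Qa$, condition (4.4) with $m>n$ gives $G_k=0$ for $m-1\le k\le m+n-1$.

In case (ii), these indices are all at least $n+3$. By (4.5), $S_k\equiv0$ for $n+1$ consecutive values of $k$, and Lemma 2.4(b) gives the contradiction.

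In case (iii), $G_{n+1}=0$ gives $(n+1)Q_n\equiv0$, so $Q_n\equiv0$. Then (4.5) gives $S_k\equiv0$ for $n+2\le k\le2n+1$. Apply Lemma 2.4(b) with $h=n$.

In case (iv) we have $n\ge2$, and (4.4) gives

$$Q_n=nG_{n-1},\qquad G_k=0\quad(n\le k\le2n-1). \tag{4.6}$$

Again $(n+1)Q_n\equiv0$, so (4.5) yields

$$S_k\equiv0\qquad(n+2\le k\le2n-1). \tag{4.7}$$

It suffices to show that $Q_n\equiv Q_{n-1}\equiv Q_{n-2}\equiv0$, for then Lemma 2.4(b) applies with $h=n-2$. There are three possibilities.

*First, let $n=3l+2$,* so that $l\not\equiv2$. Put $(u,v,z)=(Q_{n-2},Q_{n-1},Q_n)$. The equations $G_n=0$ and $Q_n=nG_{n-1}$ give $z\equiv2v$ and $z\equiv2(v-u)$. Hence $u\equiv0$. By (2.2) at $k=n+1$ and (4.7), $S_{n+1}\equiv0$. On the other hand, (4.5) at $k=n+1$ gives $S_{n+1}\equiv-(l+1)z$. Therefore $z\equiv v\equiv0$.

*Second, let $n=3l+1$,* so that $l\not\equiv0$. From $G_{n+1}=G_n=0$ we get $Q_n=3t$ and $Q_{n-1}=3s$ with $s,t\in R$. Use (4.5) in the equations $G_n=0$ and $Q_n=nG_{n-1}$, and divide by 3. This gives

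$$S_n\equiv t-s,\qquad t\equiv s-lQ_{n-2}-S_{n-1},$$

so $S_{n-1}+S_n\equiv-lQ_{n-2}$. Now apply (2.2) with $l-1$ in place of $l$. By (4.7), its left side vanishes at $k=n+2$ and $k=n+3$. Its right side has period 3, so the left side also vanishes at $k=n-1$ and $k=n$. With (4.7), this gives $S_{n-1}\equiv S_n\equiv0$. Hence $Q_{n-2}\equiv0$.

*Third, let $n=3l$.* From $G_{n+1}=0$ we get $Q_n=3t$ with $t\in R$. Put $(u,v,z)=(Q_{n-3},Q_{n-2},Q_{n-1})$. Equations (4.5) and (4.6) give

$$t\equiv l(v+z),\qquad S_n\equiv t-lz\equiv lv,\qquad S_{n+1}\equiv-t.$$

Apply (2.2), with $l-1$ in place of $l$, at $k=n,n+1,n+2$. With $\lambda=(-1)^{l-1}l$, we obtain

$$u\equiv\lambda v,\qquad 2u+v\equiv-\lambda(v+z),\qquad u+v+z\equiv0.$$

Thus $(1+2\lambda-\lambda^2)v\equiv0$. The first factor is never divisible by 3, so $u\equiv v\equiv z\equiv0$. ■

THEOREM 4.4. *Let $m\ge n\ge0$ and $m+n\ge2$. Then*

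$$m+n\le\mu(m,n)\le m+n+2. \tag{4.8}$$

*Moreover, $\mu(m,n)=m+n+1$ in each of the following cases:*

(a) $n=0$;

(b) $m\ge n+4$;

(c) $m=n\equiv3,4,5,6$, *or* $7\pmod9$.

*In these cases the highest order is attained, up to equivalence, only by the Padé approximant of $W$ of type $(m,n)$ at its root $0$. In particular, the highest order on polynomials of degree $d\ge2$ is $d+1$, and the extremal polynomial is $\sum_{k=1}^dw_kx^k$.*

PROOF. Let $g=P/Q$ be a normalized nonlinear function of type $(m,n)$, with $Q(0)\ne0$. If $C_2=0$, Theorem 4.1 identifies the order of VNM with the order of vanishing of the nonzero polynomial $P-xQ$. This is at most $\max(m,n+1)\le m+n$. If $C_2\ne0$, we rescale so that $C_2=-1$. The order of VNM is then the order of vanishing of $QF-P$.

We claim that, for all $m\ge n\ge0$,

$$QF-P=O(x^{m+n+3}),\quad\deg P\le m,\quad\deg Q\le n\quad\Longrightarrow\quad Q=0. \tag{4.9}$$

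Otherwise $(P,Q)$ and $(xP,xQ)$ would show that none of the pairs $(m,n)$, $(m+1,n)$, $(m,n+1)$, $(m+1,n+1)$ is regular. But Lemma 4.3 always supplies a regular pair among them:

- If $m-n\ge3$, then $(m+1,n)$ is regular.
- If $m-n$ is $0$ or $2$, then $(m,n)$ or $(m+1,n+1)$ is regular.
- If $m-n=1$, then $(m+1,n)$ is regular unless $n\equiv2\pmod3$, in which case $(m,n+1)$ is regular.

This proves (4.9), and with it the upper bound in (4.8).

For the lower bound, choose $P$ and $Q\ne0$, of degrees at most $m$ and $n$, such that

$$QF-P=O(x^{m+n+1}). \tag{4.10}$$

This is possible because (4.10) imposes $n$ homogeneous linear conditions on the $n+1$ coefficients of $Q$. Any power of $x$ dividing $Q$ also divides $P$. If $x^2$ divided $Q$, cancelling it would contradict (4.9) for $(m-2,n-2)$. Hence $P/Q=F+O(x^{m+n})$. For $m+n\ge3$, this function is nonlinear and gives order at least $m+n$. For $m+n=2$, the lower bound holds because the order is always at least three.

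In cases (a)–(c), the pair $(m,n)$ is regular, so $\mu(m,n)\le m+n+1$. Furthermore, either $n=0$ or $(m-1,n-1)$ is regular. Hence $Q(0)\ne0$ in (4.10), since otherwise cancelling $x$ would contradict that regularity. Thus $P/Q=F+O(x^{m+n+1})$, and the order $m+n+1$ is attained.

Finally, an extremal function has $C_2\ne0$, so after rescaling it agrees with $F$ to $O(x^{m+n+1})$. Two functions of type $(m,n)$ with this property coincide, because the numerator of their difference has degree at most $m+n$. Since $F(x)=-W(-x)$, the proof is complete. ■

Table 1 lists the first extremal functions. Its entries are exact and follow from (3.2) and (4.1).

**Table 1.**

| Type | Extremal function (root $\alpha=0$) | Order $p$ | $K$ |
|---|---|---|---|
| $(2,0)$ | $x+x^2$ | 3 | $1$ |
| $(3,0)$ | $x+x^2-2x^3$ | 4 | $-6$ |
| $(4,0)$ | $x+x^2-2x^3+6x^4$ | 5 | $33$ |
| $(5,0)$ | $x+x^2-2x^3+6x^4-22x^5$ | 6 | $-184$ |
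| $(6,0)$ | $x+x^2-2x^3+6x^4-22x^5+92x^6$ | 7 | $1058$ |
| $(3,3)$ | $\dfrac{x(7+51x+82x^2)}{7+44x+52x^2-6x^3}$ | 7 | $236/7$ |

$K$ – Constant in the error equation $e_{\nu+1}=Ke_\nu^p+O(e_\nu^{p+1})$

## 5. CONCLUSIONS

We have shown that one transcendental function $W$ determines the order of VNM at every simple root of an analytic function. Every integer order from three upwards occurs, but order $p$ on a polynomial requires degree at least $p-1$. For example, $x+x^2-2x^3$ has roots $-\frac12$, $0$, $1$. So a cubic gives fourth-order convergence at a simple root exactly when that root divides the segment joining the other two in the ratio $1:2$.

The computed orders above three in [1] belong to $x^3+4x^2-10$, $\sin^2x-x^2+1$, $x^2-e^x-3x+2$, and $x^3-10$. In each case $f'f'''>0$ at the root used. Hence $C_2^2+\frac12C_3>0$, and the true order is exactly three.

For $0\le m-n\le3$, outside cases (a) and (c), Theorem 4.4 locates $\mu(m,n)$ only to within one of $m+n+1$. We have not treated types with $m<n$, and we do not know whether $W$ satisfies an algebraic differential equation.
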